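\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\title{Exact Repair with Two Types of Storage Nodes:\\ More Nodes Can Require More Storage per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\FF}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A file is stored on expensive and cheap nodes so that any $k$ nodes recover it and any $d=k$ nodes repair a failed one. Under functional repair, if the cheap nodes are the larger ones, any number of them can be added without enlarging any node. It is shown that this fails under exact repair, even for nonlinear codes. For every number of expensive nodes from $2$ to $k-1$, there is a corner of the cut-set tradeoff at which $k+2$ nodes need strictly more storage per cheap node than $k+1$ nodes do. With two expensive nodes, the minimum storage at this corner is found for every number of nodes. For suitable parameters and large $k$, the minimum rises arbitrarily many times in succession, or by a factor of at least $4/3-o(1)$.
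\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over $n$ nodes, any $k$ of which suffice to recover it. A failed node is rebuilt by downloading $\beta$ units from each of $d$ arbitrary helpers. Dimakis et al.~\cite{DGWR} found the tradeoff between storage and repair-bandwidth under {\em functional repair}, where the rebuilt node may differ from the lost one. This {\em cut-set tradeoff} does not involve~$n$.

Under {\em exact repair}, the lost content itself must be restored, and the tradeoff is worse~\cite{SRKR,Tian433}. The layered codes of~\cite{Layered} give good operating points for $n=d+1$. Elyasi and Mohajer constructed determinant codes~\cite{Det} and cascade codes~\cite{Cascade}, whose parameters are the same for all $n$. Tian recently proved that the former are optimal among all codes when $d=k$~\cite{TianKD}, and that the latter are optimal among linear codes for all $d\ge k$~\cite{TianLin}. Both converses use only $d+1$ of the nodes. In these settings, where all nodes have the same capacity, whatever is achievable on $d+1$ nodes is thus achievable on any number of nodes.

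Nodes of unequal capacities arise when storage prices differ. Yu, Shum and Sung~\cite{YSS} considered $n_1$ nodes of one price and $n_2$ nodes of another, and reduced cost minimization under functional repair to a linear program. Capacity bounds for more general heterogeneous systems appear in~\cite{EEHP}, and some exact-repair schemes with unequal nodes appear in~\cite{VYL}. The linear program of~\cite{YSS} retains the independence of $n$. If the expensive nodes are the smaller ones, an allocation that is feasible for $d+1$ nodes stays feasible however many cheap nodes are added.

In this paper, we ask whether the same holds under exact repair, and we show that it does not. We take $d=k$ and $2\le n_1\le k-1$ expensive nodes. We hold these nodes at their least possible capacity, at a corner of the cut-set tradeoff determined by $n_1$. The least capacity of a cheap node, over all linear and nonlinear codes, then behaves as follows.
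\begin{enumerate}
\item For all such $k$ and $n_1$, it is strictly larger for $n=k+2$ than for $n=k+1$.
\item For $n_1=2$, it equals $(k-\frac1{k-1})\beta$ when $n=k+1$, and $(k-\frac1k)\beta$ for every $n\ge k+2$.
\item For $n_1\le (k+1)/2$, we find it exactly when $n\le k+2$. For $n_1=(k+1)/2$, each of the first $\lfloor\sqrt{n_1}\rfloor$ added nodes raises it. If this $n_1$ is even, it does not reach its final value while $n<1.1(k+1)$.
\item For $n_1=k-1$, it grows by a factor of more than $\frac43(1-\frac1k)$ between $n=k+1$ and $n=2k-1$.
\end{enumerate}
In particular, there are infeasible allocations whose restriction to every set of $d+1$ nodes is feasible. We know of no earlier example of this in a system with a common download size~$\beta$.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:overlap} shows that the cheap nodes are forced to store common data, and derives a lower bound. Section~\ref{sec:codes} gives two code constructions. The bounds are compared in Section~\ref{sec:min} and translated into costs in Section~\ref{sec:cost}. Section~\ref{sec:concl} lists what remains open.

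\section{Problem Formulation}\label{sec:form}
Throughout, $d=k$ and $\beta=1$. There are $s=n_1$ nodes of type~1, where $2\le s\le k-1$. They are labeled by $[s]=\{1,\ldots,s\}$, and each has capacity $\alpha_1$ and unit price $C_1$. The other $n_2$ nodes are of type~2, with capacity $\alpha_2$ and unit price $C_2$. The storage cost is $C_S=C_1s\alpha_1+C_2n_2\alpha_2$. We write
\[
L\triangleq k+1-s\ge2,\qquad n_2=L+e,
\]
so that $e=n-(k+1)\ge0$ counts the extra nodes.

The file $F$ is a finite random variable, and node $i$ stores a function $W_i$ of $F$. For a set $I$ of nodes, $W_I=(W_i)_{i\in I}$. A set of $k+1$ nodes is called a {\em group}. A code must meet two requirements: (i) the contents of any $k$ nodes determine $F$; (ii) for each group $G$ and each $j\in G$, there are messages $S^G_{i\to j}$, $i\in G\setminus\{j\}$, each a function of $W_i$, which together determine $W_j$. No linearity is assumed.

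Given a file size $M$, the pair $(\alpha_1,\alpha_2)$ is {\em feasible} if, for each $\epsilon>0$, there are a code and a scale $N>0$ such that $H(F)\ge N(M-\epsilon)$, each node of type $t$ has entropy at most $N(\alpha_t+\epsilon)$, and each message has entropy at most $N(1+\epsilon)$.

Let $\theta_m\triangleq\binom{k-m+1}{2}$. For $\alpha_1\le\alpha_2$, the functional-repair constraints of \cite[Theorem~2]{YSS} reduce to
\[
M\le\min\{m,s\}\alpha_1+(m-\min\{m,s\})\alpha_2+\theta_m
\]
for $0\le m\le k$, and $n_2$ does not occur in them. We fix
\begin{equation}\label{eq:M}
M=sL+\binom L2=\binom{k+1}2-\binom s2 .
\end{equation}
Note that $M$ also equals $(s-1)L+\binom{L+1}2$. The constraint for $m=s$ reads $\alpha_1\ge L$. When $\alpha_1=L$, the least $\alpha_2$ allowed by \cite[Theorem~2]{YSS} is $L$, for every $e$. The point $(L,L)$ is the corner of the cut-set tradeoff at which the constraints $m=s-1$ and $m=s$ are both tight.

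Our object of study is the exact-repair counterpart,
\[
A(e)\triangleq\min\{\alpha_2:\ (L,\alpha_2)\text{ is feasible with }n_2=L+e\}.
\]
Deleting a node of type~2 shows that $A(e)\le A(e+1)$. Theorem~\ref{thm:lines} below implies that $A(e)<k$ for all~$e$.

\section{Overlap Constraints}\label{sec:overlap}
Suppose that $(L,\alpha_2)$ is feasible. As $\epsilon\to0$, the normalized joint entropies $H(\cdot)/N$ of the file, the contents and the messages converge along a subsequence to a function $h$. This function obeys every linear information inequality, and meets the size constraints with $\epsilon=0$.

We say that $Y$ {\em determines} $X$ if $h(X|Y)=0$. If each of $Y$ and $Z$ determines $X$, then submodularity gives
\begin{equation}\label{eq:common}
h(X)\le h(Y)+h(Z)-h(Y,Z).
\end{equation}
Once $t$ nodes of a group are known, another one is obtained from $k-t$ further messages. Summing over $t=m,\ldots,k-1$ gives the usual cut-set inequality
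\begin{equation}\label{eq:cut}
h(F|W_I)\le\theta_m\quad\text{for }|I|=m\le k.
\end{equation}

For $a\in[s]$, let $h_a(\cdot)\triangleq h(\cdot\,|W_{[s]\setminus\{a\}})$. Inequality~\eqref{eq:common} holds for $h_a$ too. The first lemma records consequences of equality in the cut-set bound, of the kind used by Shah et al.~\cite{SRKR}.

\begin{lemma}\label{lem:tight}
For each $a\in[s]$, we have $h(F)=M$, $h(W_{[s]\setminus\{a\}})=(s-1)L$ and $h_a(F)=\binom{L+1}2$. Moreover, let $G$ be a group containing $[s]\setminus\{a\}$, and let $v_0,\ldots,v_L$ be its other nodes, in any order. Then:

(i) any $t$ of the messages $S^G_{v_p\to v_q}$ with $p>q$ have joint entropy $t$ under $h_a$;

(ii) $h_a(W_{v_0})=L$ and $h_a(W_{v_0},W_{v_1})=2L-1$;

(iii) under $h_a$, the content $W_{v_0}$ and the list $(S^G_{v_p\to v_0})_{p\ge1}$ determine each other.
\end{lemma}

\begin{IEEEproof}
Given $W_{[s]\setminus\{a\}}$ and $W_{v_0},\ldots,W_{v_{q-1}}$, the $L-q$ messages $S^G_{v_p\to v_q}$ with $p>q$ determine $W_{v_q}$. Hence the list $S$ of all $\binom{L+1}2$ messages in (i) determines $F$ under $h_a$, and
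\begin{align*}
M\le h(F)&=h(W_{[s]\setminus\{a\}})+h_a(S)\\
&\le(s-1)L+\tbinom{L+1}2=M.
\end{align*}
Equality holds throughout. This gives the first assertion, and also (i), because each message has entropy at most~1. The terms $h_a(W_{v_q}|W_{v_0},\ldots,W_{v_{q-1}})\le L-q$ add up to $h_a(F)=\binom{L+1}2$, so each equals $L-q$. This gives (ii). The list in (iii) determines $W_{v_0}$ under $h_a$ and has the same entropy $L$, which gives (iii).
\end{IEEEproof}

Lemma~\ref{lem:tight} shows that two nodes of type~2 overlap only after conditioning on $s-1$ other nodes. The key step is to remove the conditioning, by playing the different choices of $a$ against each other.

\begin{lemma}\label{lem:edge}
For every two nodes $i,j$ of type~2, there is a message $E_{ij}=E_{ji}$ that is determined by $W_i$ and also by $W_j$, with the following property. Let $a\in[s]$, let $j$ be of type~2, and let $I$ be a set of $t\le L$ other nodes of type~2. Then $h_a((E_{ij})_{i\in I})=t$. If $t=L$, this list determines $W_j$ under~$h_a$.
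\end{lemma}

\begin{IEEEproof}
Since $s+2\le k+1$, there is a group $G\supseteq[s]\cup\{i,j\}$. Let $R_i$ and $R_j$ be the lists of the $k$ messages sent in $G$ to $i$ and to $j$. For $b\in[s]$, put $Z_b=(S^G_{b\to i},S^G_{b\to j})$. Lemma~\ref{lem:tight}(i), applied to $h_b$ with $v_L=b$, gives $h_b(Z_b)=2$. Let $Z=(Z_2,\ldots,Z_s)$. Since $W_b$ determines $Z_b$, the chain rule and Lemma~\ref{lem:tight}(ii) give
\begin{align*}
h(R_i,R_j)&\ge h(Z)+h(W_i,W_j|Z)\\
&\ge\sum_{b=2}^s h_b(Z_b)+h_1(W_i,W_j)\\
&=2(s-1)+2L-1=2k-1 .
\end{align*}
The list $R_i$ contains $S^G_{j\to i}$, and it determines $W_i$ and hence $S^G_{i\to j}$. Likewise $R_j$ determines both messages. By~\eqref{eq:common},
\[
h(S^G_{i\to j},S^G_{j\to i})\le k+k-(2k-1)=1 .
\]
By Lemma~\ref{lem:tight}(i), each of the two messages has entropy~1 under every $h_a$, and therefore under $h$. So they determine each other. Let $E_{ij}=E_{ji}$ be either of them. It is determined by $W_i$ and by $W_j$, and $h_a(E_{ij})=1$ for all $a$.

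Now let $a$, $j$ and $I$ be given, and choose a group $G'$ containing $([s]\setminus\{a\})\cup I\cup\{j\}$. For $i\in I$, the pair $(E_{ij},S^{G'}_{i\to j})$ is determined by $W_i$. Under $h_a$ it is also determined by $W_j$, by Lemma~\ref{lem:tight}(iii). By~\eqref{eq:common} and Lemma~\ref{lem:tight}(ii),
\[
h_a(E_{ij},S^{G'}_{i\to j})\le L+L-(2L-1)=h_a(E_{ij}).
\]
Thus $E_{ij}$ determines $S^{G'}_{i\to j}$ under $h_a$. Both remaining claims now follow from Lemma~\ref{lem:tight}(i) and (iii) for $G'$, with $v_0=j$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every integer $c$ with $0\le c\le\min\{e,s-1\}$,
\[
A(e)\ge k-\frac{\binom s2+\binom c2}{L+c}.
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:edge}, a node of type~2 has entropy at most $\alpha_2-\min\{t,L\}$ given $t$ other nodes of type~2. For a set $J$ of $m=L+c$ nodes of type~2, summing over $t=0,\ldots,m-1$ yields
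\begin{equation}\label{eq:WJ}
h(W_J)\le m\alpha_2-\binom L2-cL .
\end{equation}
We have $m\le k$ and
\[
\theta_m=\binom{s-c}2=\binom s2+\binom c2-c(s-1).
\]
Combining \eqref{eq:M}, \eqref{eq:cut} and \eqref{eq:WJ}, we get
\begin{align*}
m\alpha_2&\ge sL+L(L-1)+cL-\theta_m\\
&=mk-\tbinom s2-\tbinom c2 ,
\end{align*}
where the last step uses $s+L-1=k$.
\end{IEEEproof}

As an illustration, let $k=3$ and $s=2$, so that $\alpha_1=2$ and $M=5$. Any two cheap nodes share one unit of data. Two cheap nodes must hold at least four units, so $2\alpha_2-1\ge4$. Three cheap nodes must hold the whole file, so $3\alpha_2-3\ge5$. The bound on $\alpha_2$ thus rises from $5/2$ to $8/3$.

\section{Code Constructions}\label{sec:codes}
The first code stores the restrictions of a bivariate polynomial to lines. Bivariate polynomials have been used before for minimum-bandwidth codes, for instance in~\cite{WZ}. We arrange the lines by the group law of a cubic, a classical way to produce many triple incidences~\cite{BGS}.

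\begin{theorem}\label{thm:lines}
If $L+e\ge s$, then $A(e)\le k-\binom s2/(L+e)$.
\end{theorem}

\begin{IEEEproof}
Let $\FF$ be a large finite field whose multiplicative group has a subgroup $\Gamma$ of order $n_2=L+e$. Choose a nonzero $x\in\FF$ with $x^6\notin\Gamma$. Label the nodes of type~1 by $s$ distinct elements of $x\Gamma$, and the nodes of type~2 by all the elements of $x^{-2}\Gamma$. The labels are distinct because $x^3\notin\Gamma$. To the node with label $t$, assign the projective line
\[
tX+t^2Y+(t^3-1)Z=0.
\]
These lines are distinct. The labels of the lines through $(X:Y:Z)$ are roots of $Zt^3+Yt^2+Xt-Z$. So no four lines are concurrent, and three are concurrent exactly when the product of their labels is~1.

If $u$ of three nodes are of type~1, that product lies in $x^{3u-6}\Gamma$, so it can be 1 only if $u=2$. Conversely, any two nodes of type~1 form a concurrent triple with exactly one node of type~2. Hence there are $\binom s2$ triple points. Each line of type~1 contains $s-1$ of them. If the line of a node $j$ of type~2 contains $z_j$ of them, then $\sum_jz_j=\binom s2$. As $\FF$ is large, some line of the plane avoids all intersection points. We take it as the line at infinity.

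The file is a uniformly chosen polynomial $f$ in two variables, of total degree at most $k-1$, that vanishes at all triple points. By~\eqref{eq:M}, these polynomials form a space of dimension at least $M$. Each node stores the restriction of $f$ to its line. This takes $k-(s-1)=L$ symbols on a node of type~1, and $k-z_j$ symbols on a node $j$ of type~2. A polynomial of degree less than $k$ that restricts to zero on $k$ distinct lines is zero. So any $k$ nodes determine $f$.

To repair the node on a line $\ell$, consider a point $P\in\ell$ that lies on $\eta(P)\ge1$ helper lines.
\begin{itemize}
\item If $\eta(P)=1$, the helper sends $f(P)$.
\item If $\eta(P)=2$, then $P$ is a triple point and $f(P)=0$ is known. Each of the two helpers sends the derivative of $f$ at $P$ along its own line. These give the gradient of $f$ at $P$, and hence the derivative along $\ell$.
\end{itemize}
Every helper sends one symbol. The newcomer obtains $\sum_P\eta(P)=k$ Hermite interpolation conditions, which determine the restriction of $f$ to $\ell$.

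Finally, take $n_2$ independent copies of the code, shifting the labels of the nodes of type~2 cyclically. Each such node then stores $k-\binom s2/n_2$ symbols per copy.
\end{IEEEproof}

The saving in Theorem~\ref{thm:lines} vanishes as $e$ grows. For $s=2$, the next code keeps a fixed saving for all $e$. It consists of product-matrix codes~\cite{RSK} of two sizes, with the smaller one piggybacked on node~1 in the manner of~\cite{RSR}.

\begin{theorem}\label{thm:piggy}
If $s=2$, then $A(e)\le k-1/k$ for every $e$.
\end{theorem}

\begin{IEEEproof}
By monotonicity we may assume $e\ge1$. Take distinct elements $t_1,\ldots,t_n$ of a finite field $\FF$, and put $\psi_i=(1,t_i,\ldots,t_i^{k-1})^T$. For $\psi\in\FF^k$, let $\bar\psi$ consist of its first $k-1$ entries. Any $k$ of the $\psi_i$ are linearly independent, and so are any $k-1$ of the $\bar\psi_i$.

One unit of data is $k$ symbols. The file consists of a symmetric bilinear map $Q:\FF^k\times\FF^k\to\FF^{k-1}$ and a symmetric $(k-1)\times(k-1)$ matrix $P$. It has $(k-1)\binom{k+1}2+\binom k2=kM$ symbols. The nodes store
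\begin{align*}
W_1&:\ \text{the map }\psi\mapsto Q(\psi_1,\psi)+P\bar\psi,\\
W_2&:\ \text{the map }\psi\mapsto Q(\psi_2,\psi),\\
W_j&:\ \text{the map }\psi\mapsto Q(\psi_j,\psi),\text{ and }P\bar\psi_j\quad(j\ge3).
\end{align*}
Nodes 1 and 2 store $k(k-1)=kL$ symbols, and the others store $k^2-1$. Write $Q_{ij}=Q(\psi_i,\psi_j)$ and $p_{ij}=\bar\psi_i^TP\bar\psi_j$. Both are symmetric in $i$ and $j$. For fixed $j$, any $k-1$ of the scalars $p_{ij}$ determine $P\bar\psi_j$. Each message below has at most $k$ symbols.

{\em Node $j\ge3$ fails.} A helper $i\ge3$ sends $Q_{ij}$ and $p_{ij}$. Node~1, if it helps, sends $Q_{1j}+P\bar\psi_j$ and $\bar\psi_j^T(Q_{12}+P\bar\psi_2)$. Node~2, if it helps, sends $Q_{2j}$ and $\bar\psi_j^TQ_{12}$. If both help, the difference of their scalars is $p_{2j}$. In every case, at least $k-1$ of the $p_{ij}$ are known. The newcomer finds $P\bar\psi_j$, then $Q_{ij}$ for all $k$ helpers $i$, and so the map $Q(\psi_j,\cdot)$.

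{\em Node 1 fails.} A helper $i\ge3$ sends $Q_{1i}+P\bar\psi_i$ and $p_{2i}$. There are at least $k-1$ such helpers, so $P\bar\psi_2$ is known. Node~2, if it helps, sends $Q_{12}$. The newcomer now has the value of the lost map at $\psi_i$ for all $k$ helpers~$i$.

{\em Node 2 fails.} A helper $i\ge3$ sends $Q_{2i}$ and $p_{2i}$, and again $P\bar\psi_2$ is known. Node~1, if it helps, sends $Q_{12}+P\bar\psi_2$. The newcomer has $Q_{2i}$ for all $k$ helpers~$i$.

Any $k$ nodes can thus rebuild all the others. There are at least $k$ nodes of type~2, and these determine $Q$ and $P$. Hence any $k$ nodes determine the file.
\end{IEEEproof}

\section{Storage Minimization}\label{sec:min}
We now compare the bounds in three cases of increasing generality: (A) $s=2$, (B) $s\le(k+1)/2$, and (C) $s\le k-1$.

\subsection{Case A: $s=2$}

\begin{theorem}\label{thm:A}
Let $s=2$ and $k\ge3$. Then
\[
A(0)=k-\frac1{k-1},\qquad A(e)=k-\frac1k\quad\text{for all }e\ge1 .
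\]
\end{theorem}

\begin{IEEEproof}
Here $L=k-1$. The lower bounds are Theorem~\ref{thm:lower} with $c=0$ and $c=1$. The upper bounds are Theorems~\ref{thm:lines} and~\ref{thm:piggy}.
\end{IEEEproof}

\subsection{Case B: $2\le s\le(k+1)/2$}
This condition is equivalent to $2\le s\le L$. The minimum can now rise many times.

\begin{theorem}\label{thm:B}
Let $2\le s\le L$.

(i) For $e\in\{0,1\}$, we have $A(e)=k-\binom s2/(L+e)$.

(ii) If $(L+e)\binom{e+1}2<\binom s2$, then $A(e)<A(e+1)$.

(iii) If $k=2s-1$, then $A(0)<A(1)<\cdots<A(\lfloor\sqrt s\rfloor)$.

(iv) If $k=2s-1$ and $s$ is even, then $A(e)<A(s/2)$ for every $e<(k+1)/10$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:lines} applies for every $e$. Theorem~\ref{thm:lower} with $c=e$ matches it when $e\le1$, which proves (i).

The hypothesis of (ii) implies $e+1\le s-1$, and is equivalent to
\[
\frac{\binom s2+\binom{e+1}2}{L+e+1}<\frac{\binom s2}{L+e}.
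\]
So the lower bound on $A(e+1)$ with $c=e+1$ exceeds the upper bound on $A(e)$.

In (iii) and (iv) we have $L=s$. If $e+1\le\sqrt s$, then
\[
(s+e)\,e(e+1)<(s+\sqrt s)(s-\sqrt s)=s(s-1),
\]
and (ii) applies. For (iv), take $c=s/2$ in Theorem~\ref{thm:lower}. Since $\binom c2\le\frac14\binom s2$, we get $A(s/2)\ge k-\binom s2/(6s/5)$. This exceeds the upper bound on $A(e)$ whenever $e<s/5=(k+1)/10$.
\end{IEEEproof}

\subsection{Case C: $2\le s\le k-1$}
For large $s$, Theorem~\ref{thm:lower} is not tight at $e=0$. We combine Lemma~\ref{lem:edge} with Tian's inequality \cite[Eq.~(9)]{TianKD}, which builds on work of Duursma~\cite{Duursma}. We need one term of that inequality in a sharper form, so we include the proof. The argument is Tian's.

\begin{lemma}\label{lem:tian}
Let $W_1,\ldots,W_s$ be finite random variables, and write $W_{>j}=(W_{j+1},\ldots,W_s)$. For $i<j$, let $S_{ij}$ be a function of $W_i$. Suppose that each $W_j$ is a function of $W_{>j}$ and $(S_{ij})_{i<j}$. Put
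\begin{gather*}
U=H(W_1,\ldots,W_s),\qquad V=\sum_iH(W_i),\\
B=H(W_2|W_{>2})+\sum_{j\ge3}\sum_{i<j}H(S_{ij}).
\end{gather*}
Then $\binom{r+1}2U\le\binom r2V+B$ for every integer $r\ge0$.
\end{lemma}

\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being trivial. Given $W=(W_1,\ldots,W_s)$, draw $Y_1,\ldots,Y_s$ independently, with $Y_i$ following the conditional law of $W_{>i}$ given $W_i$. Then $(W_i,Y_i)$ has the same law as $(W_i,W_{>i})$. Let $U',V',B'$ be the three quantities with every entropy conditioned on $Y=(Y_1,\ldots,Y_s)$.

First, $V'\le\sum_iH(W_i|W_{>i})=U$. Second, we have $I(W;Y)\le\sum_iI(W_i;Y_i)=V-U$, so $U'\ge2U-V$. Third, for $j\ge3$ the chain rule gives
\begin{align*}
\sum_{i<j}H(S_{ij})&\ge H(W_j|W_{>j})+H\big((S_{ij})_{i<j}\,|\,W_j,W_{>j}\big)\\
&\ge H(W_j|W_{>j})+\sum_{i<j}H(S_{ij}|W_{>i})\\
&\ge H(W_j|W_{>j})+\sum_{i<j}H(S_{ij}|Y).
\end{align*}
Also, $W_1$ is a function of $W_{>1}$ and hence of $Y_1$, so that $H(W_2|W_{>2},Y)=0$. Therefore $B-B'\ge\sum_{j\ge2}H(W_j|W_{>j})=U$.

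The hypotheses remain true after conditioning on any value of $Y$. Averaging the induction hypothesis over these values gives $\binom{r+1}2U'\le\binom r2V'+B'$, and so
\[
\tbinom{r+1}2(2U-V)\le\tbinom r2U+B-U .
\]
Since $2\binom{r+1}2-\binom r2+1=\binom{r+2}2$, this is the claim for $r+1$.
\end{IEEEproof}

\begin{theorem}\label{thm:C}
Let $2\le s\le k-1$ and $r=\lfloor k/L\rfloor$. Then
\begin{align}
A(0)&=L-1+\frac{2s}{r+1}-\frac{s(s-1)}{r(r+1)L},\label{eq:A0}\\
A(1)&\ge A(0)+\frac{2}{r(r+1)L(L+1)}.\label{eq:A1}
\end{align}
\end{theorem}

\begin{IEEEproof}
Denote the right side of~\eqref{eq:A0} by $A_0$.

{\em Achievability for $e=0$.} We use a layered code~\cite{Layered} with unequal weights. A layer of weight $w$ on a set $T$ of nodes is a single parity-check code across $T$. It stores $w$ units on each node of $T$ and carries $(|T|-1)w$ units of the file. Its repair uses $w$ units from each other node of $T$. With $n=k+1$, any $k$ nodes recover every layer.

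Put a layer of weight~1 on every pair of nodes of type~2. Note that $1\le r\le(s+1)/2<s$. Choose $\lambda_r,\lambda_{r+1}\ge0$ with $\sum_q\lambda_q=1$ and $\sum_qq\lambda_q=k/L$. For each node $j$ of type~2, each $q\in\{r,r+1\}$ and each $q$-subset $T$ of $[s]$, put a layer of weight $\lambda_q/\binom{s-1}{q-1}$ on $T\cup\{j\}$.

Two nodes of different types share total weight $\sum_q\lambda_q=1$. Two nodes of type~1 share total weight $L\sum_q\lambda_q(q-1)/(s-1)=1$. Each node of type~1 stores $L$ units, and the file size is $sL+\binom L2=M$. Each node of type~2 stores $L-1+s\sum_q\lambda_q/q$ units. This equals $A_0$, because $1/q=(2r+1-q)/(r(r+1))$ for $q\in\{r,r+1\}$.

{\em Lower bound for any $e$.} Let $J$ be a set of $L$ nodes of type~2, and use the messages of the group $[s]\cup J$. Conditioned on any value of $W_J$, the nodes of type~1 satisfy the hypotheses of Lemma~\ref{lem:tian}. Averaging and passing to the limit, we get
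\begin{equation}\label{eq:cond}
\tbinom{r+1}2h(F|W_J)\le\tbinom r2sL+\tbinom s2-1+\gamma_J,
\end{equation}
where $\gamma_J\triangleq h(W_2|W_3,\ldots,W_s,W_J)$. By~\eqref{eq:WJ} with $c=0$,
\[
h(F|W_J)\ge M-L\alpha_2+\tbinom L2=L(k-\alpha_2).
\]
Substituting this into~\eqref{eq:cond} gives
\begin{equation}\label{eq:gamma}
\alpha_2\ge A_0+\frac{2(1-\gamma_J)}{r(r+1)L}.
\end{equation}
Since $\gamma_J\le\theta_{k-1}=1$ by~\eqref{eq:cut}, this proves~\eqref{eq:A0}.

{\em The gain from one extra node.} Let $e=1$, and let $K$ be the set of the $L+1$ nodes of type~2. By~\eqref{eq:gamma}, it suffices to find $J\subset K$ with $\gamma_J\le L/(L+1)$. Put $h'(\cdot)=h(\cdot\,|W_3,\ldots,W_s)$. By Lemma~\ref{lem:tight},
\[
h'(F)=h'(W_2)+h_1(F)\le L+\tbinom{L+1}2 .
\]
Let $E$ be the list of all $E_{ij}$ with $i,j\in K$. By Lemma~\ref{lem:edge}, under $h_1$ it determines $W_K$, and hence $F$. So $h'(E)\ge h_1(E)=\binom{L+1}2$, and $h'(F|E)\le L$.

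Each $E_{ij}$ is determined by two different nodes. Hence $W_{K\setminus\{j\}}$ determines $E$ for every $j\in K$, and
\[
\sum_{j\in K}h'(W_j|W_{K\setminus\{j\}})\le h'(W_K|E)\le L .
\]
Choose $j$ whose term is at most $L/(L+1)$, and let $J=K\setminus\{j\}$. The $k$ nodes of $K\cup\{3,\ldots,s\}$ determine $W_2$. Therefore $\gamma_J\le h'(W_j|W_J)\le L/(L+1)$.
\end{IEEEproof}

The total increase can be much larger than the step guaranteed by~\eqref{eq:A1}. For $s=k-1$ we have $L=2$. Formula~\eqref{eq:A0} and Theorem~\ref{thm:lower} with $c=k-2$ then give
\[
A(0)=3-\frac1{\lceil k/2\rceil},\qquad A(k-2)\ge4-\frac4k .
\]
Thus $A(k-2)/A(0)>\frac43(1-\frac1k)$.

The allocation $(L,A(0))$ is infeasible for every $n\ge k+2$. Yet its restriction to any $k+1$ nodes is feasible, because $A(0)\ge L$, so that a node of type~2 can take the place of a node of type~1. Consequently, no outer bound derived from a single set of $d+1$ nodes can describe the feasible region.

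\section{Storage Cost and the Number of Nodes}\label{sec:cost}
Let $C_S^*$ be the minimum of $C_S$ over all feasible pairs, with $M$ as in~\eqref{eq:M}. When type~1 storage is expensive enough, the exact values found above give this minimum.

\begin{theorem}\label{thm:cost}
Suppose that $e=0$, or that $s=2$, or that $e=1$ and $s\le L$. If $C_1/C_2$ exceeds a threshold depending only on $k$, $s$ and $e$, then
\[
C_S^*=C_1sL+C_2n_2A(e).
\]
\end{theorem}

\begin{IEEEproof}
Our lower bounds use only finitely many linear inequalities in $(h,\alpha_1,\alpha_2)$, together with $\alpha_1=L$. These are the Shannon inequalities, the code and size constraints, and the conditional instances of Lemma~\ref{lem:tian} behind~\eqref{eq:cond}. Projecting their solution set to the $\alpha_1$-$\alpha_2$ plane gives a polyhedron that contains all feasible pairs.

By~\eqref{eq:cut}, this polyhedron lies in the half-plane $\alpha_1\ge L$. Its lower boundary is piecewise linear with finitely many pieces, and in the stated cases it starts at $(L,A(e))$. So there is a finite $\kappa$ such that every feasible pair satisfies $\alpha_2\ge A(e)-\kappa(\alpha_1-L)$. If $C_1s\ge\kappa C_2n_2$, then $(L,A(e))$ minimizes~$C_S$.
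\end{IEEEproof}

For a first example, take $k=d=3$ and $n_1=2$, and rescale so that $M=30$ and $\beta=6$. For large $C_1/C_2$, each expensive node stores 12 units. Under functional repair, each cheap node also stores 12 units, whatever $n$ is. Under exact repair, each cheap node stores 15 units if $n=4$, and 16 units if $n\ge5$.

Table~\ref{tab} gives the bounds of Theorems~\ref{thm:lower} and~\ref{thm:lines} for a larger system. Functional repair needs $\alpha_2=10$ in every column. Under exact repair, each of the first three added nodes strictly increases the capacity needed on all cheap nodes.

\begin{table}[t]
\centering
\caption{Bounds on $A(e)$ for $k=d=19$, $n_1=10$, $M=145$, $\alpha_1=10$}
\label{tab}
\begin{tabular}{c|ccccc}
$n$ & 20 & 21 & 22 & 23 & 24\\ \hline
lower & $29/2$ & $164/11$ & $91/6$ & $199/13$ & $215/14$\\
upper & $29/2$ & $164/11$ & $61/4$ & $202/13$ & $221/14$
\end{tabular}
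\end{table}

\section{Conclusion}\label{sec:concl}
For $d=k$ and $2\le n_1\le k-1$, the exact-repair region of a system with two types of nodes depends on the number of larger nodes. This happens neither under functional repair nor, for $d=k$, under exact repair with equal nodes. The cause is that expensive nodes held at a corner of the cut-set tradeoff force every two cheap nodes to store common data, and this duplication accumulates as cheap nodes are added.

We have determined $A(e)$ for all $e$ only when $n_1=2$. For $n_1\ge3$, we do not know its limit, nor whether it is eventually constant for fixed $k$. We have also not treated $n_1\in\{1,k\}$, the case $d>k$, or the full region away from the corners studied here.

\end{document}
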